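# Counting and Finding μ-Cliques in Sparse Graphs: How the Exponent Depends on the Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the cost of finding a $\mu$-clique, that is, a subgraph of edge density at least $\mu$, in an $n$-vertex graph of maximum degree $\Delta$ depends on $\mu$. Up to single-exponential factors, the known bound is $\Delta^{\Delta/\mu}$. Its exponent does not vanish as $\mu\to1$, although cliques are single-exponential. We show that $1/\mu$ should be replaced by $f(\mu)$, where $f(\mu)=1/(4\mu)$ for $\mu\le 1/4$ and $f(\mu)=1/\sqrt{\mu}-1$ for $\mu\ge 1/4$.

Up to factors $2^{O(\Delta/\mu)}$, the maximum number of connected $\mu$-cliques through a vertex is $\Delta^{f(\mu)\Delta}$, and $\mu$-Clique is solvable deterministically in $\Delta^{f(\mu)\Delta}\cdot n\log n$ time. Moreover, for fixed $\mu$ and under randomized single-exponential reductions, $\mu$-Clique is equivalent to Densest $k$-Subgraph with $k\approx f(\mu)\Delta$ on graphs of maximum degree at most $k$. Hence, the optimal exponent for randomized algorithms is exactly $\beta\cdot f(\mu)$ for a constant $\beta\in[0,1]$ that is independent of $\mu$. We do not determine $\beta$.

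Finally, using a strongly regular graph, we show that a $2^{O(\Delta)}n^{O(1)}$-time algorithm for any one fixed $\mu\in(0,1)$ would solve 3-SAT with $m$ clauses in $2^{O(m/\log m)}$ time.

*Keywords:* quasi-cliques, fixed-parameter algorithms, subgraph enumeration, fine-grained equivalence, strongly regular graphs

## 1. Introduction

A graph with $k$ vertices is a *$\mu$-clique* if it has at least $\mu\binom k2$ edges. We consider two decision problems, the first for a rational number $\mu$ with $0<\mu<1$.

> **$\mu$-Clique**
> **Input:** A graph $G$ and an integer $k$.
> **Question:** Does $G$ contain a $\mu$-clique with at least $k$ vertices?

> **Densest $k$-Subgraph**
> **Input:** A graph $G$ and integers $k$ and $t$.
> **Question:** Is there a set of exactly $k$ vertices that spans at least $t$ edges?

If $G$ has maximum degree $\Delta$, then every clique lies in the closed neighborhood of each of its vertices. Thus, a vertex is in at most $2^\Delta$ cliques. A $\mu$-clique is still small, with at most $\Delta/\mu+1$ vertices, but it is no longer confined to a neighborhood. Komusiewicz and Sorge [12] solve $\mu$-Clique by examining all connected sets of this size. This costs about a factor $\Delta$ per vertex, and $\Delta^{\Delta/\mu}$ in total.

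Their bound does not approach the bound for cliques: for $\mu=0.99$ it still exceeds $\Delta^\Delta$. This suggests the following question.

> *How many vertices of a $\mu$-clique really cost a factor $\Delta$? In other words, how does the exponent depend on $\mu$?*

We answer it with the function

$$
f(\mu):=\begin{cases}1/(4\mu)&\text{if } \mu\le 1/4,\\ 1/\sqrt\mu-1&\text{if }\mu\ge 1/4.\end{cases}
$$

Informally, the vertices that have many neighbors in the solution are cheap to find, and their edges pay for at most $f(\mu)\Delta$ loosely attached vertices, which are expensive. For $\mu\ge1/4$, the extremal dense part is a clique on about $\Delta$ vertices. For $\mu<1/4$, it is a nearly $\Delta$-regular graph on about $\Delta/(4\mu)$ vertices.

*Related Work.* The $\mu$-Clique problem is NP-hard for every fixed $\mu$ [17], and Densest $k$-Subgraph is NP-hard for $\Delta=3$ [8]. Fixed-parameter tractability for $(k,\Delta)$ follows from random separation [6]. The algorithms in [4, 12, 18] achieve $2^{O(k)}\Delta^k n^{O(1)}$ time, in line with the number of connected $k$-vertex sets through a vertex [3]. Recent exact algorithms for $\mu$-Clique have been analyzed in terms of $n$ [19].

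Komusiewicz and Sorge [12] also treat the $h$-index. They reduce from Clique to $\mu$-Clique in a way that turns a 3-CNF formula with $m$ clauses into a graph with $\Delta=O(m)$, and they ask whether $2^{O(\Delta/\mu)}n^{O(1)}$ time is possible. Such questions used to be settled under the Exponential Time Hypothesis (ETH). Since refutations of ETH have been announced [7, 16], we follow Kumabe [13] and state hardness as a quantitative consequence for 3-SAT. None of our theorems relies on a complexity hypothesis.

Several of our tools are borrowed. The spanning trees in Section 3 are grown by the greedy rule known from connected dominating sets [9], and components are combined by color coding as in [12]. Section 4 uses a variant of random separation [6] and dense gadgets in the spirit of [12]. Section 5 packs logarithmically many bits into one vertex as in [14] and uses classical permutation routing [2]. The affine polar graph and its spectrum are well known [5]. To our knowledge, its use in a reduction (Lemma 8) is new.

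*Our Results.* Table 1 gives an overview. We first determine the maximum number of connected $\mu$-cliques through a vertex, up to single-exponential factors. This yields a deterministic algorithm with exponent $f(\mu)$. The exponent is at least four times smaller than $1/\mu$ and behaves like $(1-\mu)/2$ as $\mu\to1$. For $\mu=0.9$, it drops from about $1.11$ to about $0.054$. The gain is asymptotic in $\Delta$, since we do not optimize single-exponential factors.

**Table 1:** Previous and new bounds. The first three rows omit single-exponential factors and factors depending on $n$. Herein, $g(\mu):=\sqrt{1-\mu}/(1-\sqrt{1-\mu})<2/\mu$.

| | previous [12] | this work |
|---|---|---|
| connected $\mu$-cliques through a vertex | at most $\Delta^{\Delta/\mu}$ | $\Delta^{f(\mu)\Delta}$, tight (Theorem 1) |
| time for maximum degree $\Delta$ | $\Delta^{\Delta/\mu}$ | $\Delta^{f(\mu)\Delta}$ (Theorem 2) |
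| time for $h$-index $h$ | $h^{2h/\mu}$ | $h^{g(\mu)h}$ (Theorem 3) |
| optimal randomized exponent, fixed $\mu$ | at most $1/\mu$ | exactly $\beta f(\mu)$ (Corollary 1) |
| $\Delta$ when reducing from 3-SAT, fixed $\mu$ | $O(m)$ | $O(m/\log m)$, disjunctive reduction (Theorem 5) |

We then show that $f$ is not an artifact of enumeration. Any algorithm for one fixed density gives a randomized algorithm for every other density, with the exponent rescaled by the ratio of the two values of $f$ (Theorem 4 and Corollary 1). In particular, for randomized algorithms, the question from [12] has the same answer for all fixed $\mu$. Finally, a positive answer would solve 3-SAT in $2^{O(m/\log m)}$ time. We are not aware of a 3-SAT algorithm that fast.

We do not prove that the common constant $\beta$ is positive. Thus, we relate the question from [12] to other problems, but we do not settle it.

## 2. Preliminaries

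Graphs are simple and undirected. We write $e(S)$ for the number of edges of the induced subgraph $G[S]$ and $\mathrm e$ for Euler's number. Throughout, $\Delta\ge3$ is an upper bound on the maximum degree. The *$h$-index* of $G$ is the largest $h$ such that $h$ vertices have degree at least $h$.

Deleting a vertex of minimum degree from a $\mu$-clique leaves a $\mu$-clique [17]. Hence, $(G,k)$ is a yes-instance of $\mu$-Clique if and only if some set of exactly $k$ vertices spans at least $\mu\binom k2$ edges. Counting degrees shows that this requires $k\le\Delta/\mu+1$.

We abbreviate $f:=f(\mu)$. Elementary calculus gives

$$
f=\max_{x\ge0}\Bigl(\sqrt{x\min\{x,1\}/\mu}-x\Bigr),
$$

and the maximum is attained at $\sigma:=\max\{1,1/(4\mu)\}$. Consequently,

$$
\mu(\sigma+f)^2=\sigma,\qquad f\le \frac1{4\mu}\le\sigma,\qquad \sigma+f\le\frac1\mu. \tag{1}
$$

The next lemma explains the role of $f$.

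**Lemma 1.** *Let $G[S]$ be a $\mu$-clique of order $k$, and let $P\subseteq S$ be incident with at most $bk$ edges of $G[S]$. Then $|P|\le f\Delta+2b/\mu+1$.*

*Proof.* Let $c:=k-|P|$ and $r:=2b/\mu+1$. We may assume $k>r$. Since $\mu k(k-1)\le 2e(S)\le c\min\{c,\Delta\}+2bk$, we have

$$
\mu(k-r)^2\le\mu k(k-r)\le c\min\{c,\Delta\}.
$$

Thus, $|P|=k-c\le r+\sqrt{c\min\{c,\Delta\}/\mu}-c\le r+f\Delta$. □

## 3. A Faster Fixed-Parameter Algorithm for μ-Clique

We first enumerate all possible connected components of a solution (Section 3.1) and then combine them (Section 3.2). In this section, the constants hidden in the $O$-notation do not depend on $\mu$.

### 3.1. Enumerating Connected μ-Cliques

**Theorem 1.** *In a graph of maximum degree at most $\Delta$, every vertex $v$ lies in at most $2^{O(\Delta/\mu)}\Delta^{f(\mu)\Delta}$ vertex sets that induce connected $\mu$-cliques, and these sets can be listed within the same time bound. For all $\mu$ and $\Delta\ge3$, there are a graph and a vertex with at least $2^{-6\Delta/\mu}\Delta^{f(\mu)\Delta}$ such sets, even if only $\mu$-cliques of maximum order are counted.*

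For a non-root vertex $u$ of a rooted tree $T$, let $s_T(u)$ be the number of children of the parent of $u$. The *cost* of $T$ is

$$
\operatorname{cost}(T):=\prod_{u\text{ non-root}}\frac{\Delta}{s_T(u)}.
$$

Vertices with many siblings are cheap because they can be guessed together.

**Lemma 2.** *The subtrees of $G$ that are rooted at $v$ and have order at most $k$ and cost at most $W$ number at most $(4\mathrm e)^kW$. They can be listed in $(4\mathrm e)^kW\cdot(k+\Delta)^{O(1)}$ time.*

*Proof.* Fix an ordering of $V(G)$ and order the children of each tree vertex accordingly. This assigns to each subtree a *shape*, that is, an unlabeled ordered tree. There are fewer than $4^k$ shapes of order at most $k$, and the cost depends only on the shape.

Consider a shape of cost at most $W$ whose inner vertices have $a_1,a_2,\ldots\le\Delta$ children. We build all subtrees of this shape top-down. For each inner vertex we choose its set of children among its neighbors, and we discard choices that repeat a vertex. The number of choices is at most $\prod_i\binom{\Delta}{a_i}\le\prod_i(\mathrm e\Delta/a_i)^{a_i}\le \mathrm e^kW$. □

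Next, we find a spanning tree whose expensive vertices are incident with few edges.

**Lemma 3.** *Every connected graph of order $k$ has a spanning tree $T$, rooted at any prescribed vertex $v$, with the following property. For every real $a\ge1$, the non-root vertices $u$ with $s_T(u)\le a$ are incident with at most $3ak$ edges of the graph.*

*Proof.* Initially, only the vertex in $B_0:=\{v\}$ is reached. In round $i\ge1$, select a reached vertex with the largest number of unreached neighbors. These neighbors become its children and form the *batch* $B_i$. Stop when all vertices are reached. No vertex is selected twice, so $s_T(u)=|B_i|$ for $u\in B_i$. The selection rule ensures the following.

$(*)$ Every vertex of $B_0\cup\dots\cup B_{i-1}$ has at most $|B_i|$ neighbors in $B_i\cup B_{i+1}\cup\cdots$.

Call $B_i$ *small* if $i\ge1$ and $|B_i|\le a$. There are three kinds of edges incident with small batches.

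1. Edges inside a small batch. There are at most $ak$ of them.
2. Edges from a vertex $x$ to a later small batch. Apply $(*)$ to the first small batch after the batch of $x$. This shows that each $x$ has at most $a$ such edges, giving at most $ak$ in total.
3. Edges from a small batch $B_i$ to a later batch. By $(*)$, there are at most $|B_i||B_{i+1}|\le a|B_{i+1}|$ of them. Summing over $i$ gives at most $ak$. □

**Lemma 4.** *Let $G[S]$ be a $\mu$-clique. Every connected component of $G[S]$ has a spanning tree, rooted at any prescribed vertex, of cost at most $W:=\mathrm e^{6\Delta/\mu}\Delta^{f\Delta+1}$.*

*Proof.* Apply Lemma 3 to every component. Let $P_a$ be the set of all non-root vertices $u$ with $s_T(u)\le a$, where $T$ is the tree containing $u$. The set $P_a$ is incident with at most $3a|S|$ edges of $G[S]$. By Lemma 1, $|P_a|\le f\Delta+6a/\mu+1$. Since $\ln(\Delta/s)=\int_s^\Delta \mathrm da/a$, we obtain

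$$
\sum_T\ln\operatorname{cost}(T)=\int_1^\Delta|P_a|\,\frac{\mathrm da}{a}\le(f\Delta+1)\ln\Delta+\frac{6\Delta}{\mu}=\ln W. \tag{2}
$$

Every summand is nonnegative, so each is at most $\ln W$. □

*Proof of Theorem 1.* By Lemma 4, each connected $\mu$-clique through $v$ is spanned by a tree that is rooted at $v$ and has order at most $\Delta/\mu+1$ and cost at most $W$. List these trees by Lemma 2, test their vertex sets, and remove duplicates. The lower bound is proved in Appendix A. □

### 3.2. Combining the Connected Components

**Theorem 2.** *On graphs of maximum degree at most $\Delta$, $\mu$-Clique can be solved deterministically in $2^{O(\Delta/\mu)}\Delta^{f(\mu)\Delta}\cdot n\log n$ time.*

*Proof.* We may assume $k\le\Delta/\mu+1$. Apply Lemma 2 to every root, with $W$ as in Lemma 4, and let $\mathcal F$ be the family of vertex sets found. The instance is a yes-instance if and only if there are pairwise disjoint $X_1,\dots,X_r\in\mathcal F$ of total size $k$ with $\sum_i e(X_i)\ge\mu\binom k2$. Indeed, the union of such sets is a solution, and by Lemma 4 the components of a solution are such sets.

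We search for the sets by color coding [1]. In $2^{O(k)}n\log n$ time, one can construct $2^{O(k)}\log n$ colorings $V(G)\to[k]$ such that every $k$-vertex set receives $k$ distinct colors under one of them [15]. Fix a coloring. For $I\subseteq[k]$, let $\mathcal D(I)$ be the maximum of $e(X)$ over the sets $X\in\mathcal F$ that use each color of $I$ once and no other color, or $-\infty$ if there is no such set. Compute

$$
\mathcal T(\emptyset):=0,\qquad \mathcal T(I):=\max_{\emptyset\ne I'\subseteq I}\bigl(\mathcal D(I')+\mathcal T(I\setminus I')\bigr).
$$

We accept if $\mathcal T([k])\ge\mu\binom k2$ for some coloring. Each coloring takes $(|\mathcal F|+3^k)(k+\Delta)^{O(1)}$ time, and $|\mathcal F|\le n(4\mathrm e)^kW$. □

In particular, the running time is single-exponential in $\Delta$ whenever $1-\mu=O(1/\log\Delta)$.

### 3.3. Parameterization by h-index

The same trees give an exponent that vanishes as $\mu\to1$ for the $h$-index as well.

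**Theorem 3.** *On graphs of $h$-index at most $h$, where $h\ge3$, $\mu$-Clique can be solved deterministically in $2^{O(h/\mu)}h^{g(\mu)h}\cdot n\log n$ time.*

*Proof.* Let $\rho:=\sqrt{1-\mu}$, so that $g(\mu)=\rho/(1-\rho)$ and $1/(1-\rho)\le2/\mu$. Let $H$ be the set of the at most $h$ vertices of degree greater than $h$, and let $S$ be a solution of size $k$. Then $G[S]$ has at most $\rho^2\binom k2$ non-edges. If $k>h$, then $e(S)\le\binom h2+(k-h)h$, so there are at least $\binom{k-h}2$ non-edges. In all cases, $k\le(h+1)/(1-\rho)$.

Apply Lemma 3 to the components of $G[S\setminus H]$, and define $P_a$ as before and costs with $\Delta:=h$. Since $P_a$ spans at most $3ak$ edges, $\binom{|P_a|}2\le\rho^2\binom k2+3ak$. Thus, $|P_a|\le1+\rho k+\sqrt{6ak}$. Integrating as in (2), each tree has cost at most

$$
h^{1+\rho k}\,\mathrm e^{2\sqrt{6hk}}\le 2^{O(h/\mu)}h^{g(\mu)h}.
$$

As in [12], try all possibilities $H'$ for $S\cap H$. For each, run the algorithm of Theorem 2 on $G-H$ with this cost bound, solution size $k-|H'|$, and threshold $\mu\binom k2-e(H')$. In the definition of $\mathcal D$, add to $e(X)$ the number of edges between $X$ and $H'$. □

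## 4. Equivalence of All Fixed Densities

From now on, $\mu$ is fixed and hidden constants may depend on it. A *randomized disjunctive reduction* outputs a list of instances. For a no-instance, the list contains only no-instances. For a yes-instance, it contains a yes-instance with probability at least $3/4$.

**Theorem 4.** *Fix $\mu\in(0,1)$ and $\gamma>0$. There are randomized disjunctive reductions, with each output instance of polynomial size,*

*(i) from $\mu$-Clique with maximum degree $\Delta$ to Densest $k$-Subgraph with $k\le(f(\mu)+\gamma)\Delta$ and maximum degree at most $k$, running in $2^{O(\Delta)}n^{O(1)}$ time, and*

*(ii) from Densest $k$-Subgraph with maximum degree at most $k$ to $\mu$-Clique with maximum degree at most $(1/f(\mu)+\gamma)k$, running in $2^{O(k)}n^{O(1)}$ time.*

Let $\alpha(\mu)$ be the infimum of all $a\ge 0$ such that $\mu$-Clique has a bounded-error randomized algorithm with running time $\Delta^{a\Delta}n^{O(1)}$. Let $\beta$ be the infimum of all $b\ge 0$ such that Densest $k$-Subgraph on graphs of maximum degree at most $k$ has such an algorithm with running time $k^{bk}n^{O(1)}$. The polynomials may depend on $a$ and $b$.

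**Corollary 1.** *For every fixed $\mu\in(0,1)$, we have $\alpha(\mu)=\beta f(\mu)$, and $0\le\beta\le1$. Moreover, $\mu$-Clique has a randomized $2^{O(\Delta)}n^{O(1)}$-time algorithm either for all fixed $\mu\in(0,1)$ or for none.*

Both reductions pass through a weighted problem. A *weighted instance* $(G,w,p,t)$, where $w\colon V(G)\to\mathbb Z_{\ge0}$, asks for a set $X$ of exactly $p$ vertices with $e(X)+w(X)\ge t$. It is *$(D,\epsilon)$-light* if

$$
p\le D,\qquad \deg(u)+w(u)\le\epsilon D\ \text{ for all }u,\qquad w(V(G))\le\epsilon D^2.
$$

### 4.1. Removing the Dense Part

**Lemma 5.** *Fix $c\ge1$ and a rational $\eta\in(0,1)$. Let $(G,k,t)$ be an instance of Densest $k$-Subgraph with maximum degree at most $\Delta$, where $k\le c\Delta$ and $\Delta$ is sufficiently large. In $2^{O(\Delta)}n^{O(1)}$ time, a randomized algorithm lists weighted instances with $p\le k$, with $\deg(u)+w(u)\le3\eta\Delta$ for all $u$, and with total weight at most $2\eta c\Delta^2$, such that the following holds.*

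*(i) If a listed instance is a yes-instance, then so is $(G,k,t)$.*

*(ii) Let $S$ be a solution, and let $P$ consist of the vertices of $S$ with fewer than $\eta\Delta$ neighbors in $S$. With probability at least $3/4$, some listed instance with $p=|P|$ is a yes-instance.*

*Proof.* We first guess $C:=S\setminus P$. For the analysis, start with $C_0:=\emptyset$. While some $u\in S$ has at least $\eta\Delta/2$ neighbors in $S\setminus C_0$, add these neighbors to $C_0$. This stops after at most $r:=\lfloor2c/\eta\rfloor$ steps, so $C_0$ lies in a union $Y$ of at most $r$ neighborhoods. At the end, every vertex of $C$ has at least $\eta\Delta/2$ neighbors in $C_0$, and hence in $Y$.

At most $|Y|\Delta/(\eta\Delta/2)\le2r\Delta/\eta$ vertices of $G$ have that many neighbors in $Y$. We try all $Y$ and all sets of at most $k$ of these vertices. This gives at most $(n+1)^r2^{2r\Delta/\eta}$ candidates, and $C$ is among them.

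For each candidate $C$, repeat the following $\lceil4\eta^{-k}\rceil$ times. Put each vertex outside $C$ into a set $R$ independently with probability $\eta$. Let $U$ consist of the vertices of $R$ with at most $3\eta\Delta$ neighbors in $R\cup C$, and let $w(u):=|N(u)\cap C|$. If $w(U)\le2\eta c\Delta^2$, then list

$$
(G[U],\,w,\,k-|C|,\,t-e(C)).
$$

Statement (i) holds because $e(C\cup X)=e(C)+e(X)+w(X)$ for all $X\subseteq U$.

For (ii), consider the correct candidate. We have $P\subseteq R$ with probability at least $\eta^k$, and this event is independent of $R':=R\setminus S$. By Hoeffding's inequality [10], a given vertex has more than $2\eta\Delta$ neighbors in $R'$ with probability at most $\mathrm e^{-2\eta^2\Delta}$. As $\Delta$ is large, with probability at least $1/2$ no vertex of $S$ has that many.

If both events occur, then $P\subseteq U$ and

$$
w(U)\le w(P)+w(R')\le\eta\Delta|P|+2\eta\Delta|C|\le2\eta c\Delta^2 .
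$$

The instance is then listed, and $P$ solves it. All repetitions fail with probability at most $\mathrm e^{-2}<1/4$. □

### 4.2. Attaching a Dense Part

**Lemma 6.** *Let $(G,w,p,t)$ be a weighted instance with $\deg(u)+w(u)\le L$ for all $u$, and let $H$ be a graph with $N\ge1$ vertices and minimum degree at least $2L$. In polynomial time, we can construct an equivalent instance $(G^*,p+N,t+|E(H)|)$ of Densest $k$-Subgraph. Its maximum degree exceeds that of $H$ by at most $\lceil w(V(G))/N\rceil$.*

*Proof.* Take the disjoint union of $G$ and $H$. Join each $u\in V(G)$ to $w(u)$ vertices of $H$, running through $V(H)$ cyclically. This is possible since $w(u)\le L<N$, and it gives the degree bound. Every $X\subseteq V(G)$ satisfies $e(X\cup V(H))=|E(H)|+e(X)+w(X)$.

It remains to show that some densest set of size $p+N$ contains $V(H)$. A set of this size that misses $j$ vertices of $H$ has at least $j$ vertices in $G$. Removing $j$ of the latter loses at most $jL$ edges. Adding the missing vertices of $H$ gains at least $j\cdot2L/2$ edges. □

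Call a graph *balanced* if its degrees differ by at most one. For $0\le M\le\binom N2$, a balanced graph with $N$ vertices and $M$ edges can be built in polynomial time. Start with any such graph. While two degrees differ by at least two, move an edge from the vertex of larger degree to the other. Each move decreases the sum of the squared degrees.

**Lemma 7.** *Fix $0<\epsilon\le\mu/9$, and let $D$ be sufficiently large. In time polynomial in its size and $D$, a $(D,\epsilon)$-light instance can be transformed into*

*(i) an equivalent instance of $\mu$-Clique with maximum degree at most $D/f+\epsilon D+3$, and*

*(ii) an equivalent instance of Densest $k$-Subgraph with $k\le D+\lceil\sqrt\epsilon D\rceil$ and maximum degree at most $k$.*

*Proof.* Unless $1\le t\le\epsilon D^2$, the instance is trivial to decide. We apply Lemma 6 with $L:=\epsilon D$.

(i): Let $c:=\lceil\sigma D/f\rceil+1$ and $k:=c+D$. Let $H$ be balanced with $N:=k-p\ge c$ vertices and $M:=\lceil\mu\binom k2\rceil-t$ edges. Both $k/c$ and $(k-1)/(c-1)$ are at most $(\sigma+f)/\sigma$. By (1),

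$$
2M\le\mu k(k-1)\le c(c-1)/\sigma .
$$

Hence, $M\le\binom N2$, and the average degree of $H$ is at most $(c-1)/\sigma\le D/f+1$. The average degree is also at least $\mu(k-1)-2t/k\ge(\mu-2\epsilon)D$. Thus, $H$ exists and has minimum degree at least $2\epsilon D$.

Lemma 6 yields an instance with solution size $k$ and threshold $\lceil\mu\binom k2\rceil$, that is, an instance of $\mu$-Clique. As $c\ge\sigma D/f\ge D$, its maximum degree is at most $D/f+2+\lceil\epsilon D\rceil$.

(ii): Let $k:=D+\lceil\sqrt\epsilon D\rceil$, and let $H$ be a $2\lceil\epsilon D\rceil$-regular graph on $k-p\ge\sqrt\epsilon D$ vertices. Lemma 6 yields maximum degree at most $(2\epsilon+\sqrt\epsilon)D+3\le k$. □

### 4.3. Proof of the Equivalence

*Proof of Theorem 4.* Instances with bounded $\Delta$ in (i), or bounded $k$ in (ii), are solved directly in polynomial time.

(i): Let $(G,k_0)$ be the input. We may assume $k_0\le c\Delta$ for $c:=2/\mu$. Apply Lemma 5 to $(G,k_0,\lceil\mu\binom{k_0}2\rceil)$ with a constant $\eta$ chosen below. The set $P$ of a solution is incident with at most $\eta\Delta k_0$ edges of the solution. By Lemma 1,

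$$
|P|\le D:=\lceil(f+2\eta/\mu)\Delta\rceil+1 .
$$

We may thus discard all listed instances with $p>D$. Since $D\ge f\Delta$, the others are $(D,\epsilon)$-light for $\epsilon:=\eta\max\{3/f,\,2c/f^2\}$. Choose $\eta$ so small that $\epsilon\le\mu/9$ and $(f+2\eta/\mu)(1+\sqrt\epsilon)<f+\gamma$, and apply Lemma 7(ii).

(ii): Apply Lemma 5 with $\Delta:=k$, $c:=1$, and a rational $\eta$ satisfying $3\eta\le\min\{\mu/9,\gamma/2\}$. The listed instances are $(k,3\eta)$-light. Apply Lemma 7(i). □

*Proof of Corollary 1.* By polynomially many repetitions, a bounded-error algorithm decides all instances on a list correctly with probability at least $0.99$. Thus, by Theorem 4(i), a $k^{bk}n^{O(1)}$-time algorithm gives a $2^{O(\Delta)}\Delta^{b(f+\gamma)\Delta}n^{O(1)}$-time algorithm for $\mu$-Clique. Since $\gamma$ is arbitrary, $\alpha(\mu)\le\beta f$. In the same way, Theorem 4(ii) gives $\beta\le\alpha(\mu)/f$. Theorem 2 implies $\beta\le1$.

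For the last claim, compose reduction (i) for one density with reduction (ii) for another. □

## 5. Hardness Results

We now show that each loosely attached vertex can carry $\Omega(\log\Delta)$ bits of a satisfiability instance.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for every fixed $\mu\in(0,1)$ and all sufficiently large $m$. A 3-CNF formula with $m$ clauses can be transformed deterministically, in $2^{O(m^{11/12})}$ time, into a list of polynomial-size instances that contains a yes-instance if and only if the formula is satisfiable. The list may be chosen to consist of*

*(i) instances of $\mu$-Clique with maximum degree at most $Cm/(f(\mu)\log m)$, or*

*(ii) instances of Densest $k$-Subgraph with $k\le Cm/\log m$ and maximum degree $O(k^{11/12})$.*

Running an algorithm on every instance of list (i) gives the following. It also holds for randomized algorithms.

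**Corollary 2.** *Suppose that, for some fixed $\mu\in(0,1)$ and nondecreasing $T$, $\mu$-Clique is solvable in $2^{T(\Delta)}n^{O(1)}$ time. Then 3-SAT is solvable in $2^{T(O(m/\log m))+O(m^{11/12})}$ time. In particular, $T(\Delta)=O(\Delta)$ gives $2^{O(m/\log m)}$ time.*

The main obstacle is to force a densest subgraph to choose one vertex from each of many groups, because it prefers to concentrate in a few of them. Reductions from Clique prevent this by joining the groups completely, which makes the degree too large. We use instead a sparse graph with very many optimal solutions.

### 5.1. From Independent Sets to Dense Subgraphs

Let $I$ be the identity matrix and $J$ the all-ones matrix.

**Lemma 8.** *Let $\Gamma$ be a graph with adjacency matrix $A$ and maximum degree at most $L$. Let $\lambda\in\{0,\dots,L\}$, and suppose that $M:=\lambda I+\theta J-A$ is positive semidefinite of rank at most $r$ for some real $\theta$. Let $F$ be a spanning subgraph of $\Gamma$, and let $K\le|V(\Gamma)|$.*

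*In $(2L+1)^{r+1}(|V(\Gamma)|+L)^{O(1)}$ time, we can list weighted instances $(\Gamma-E(F),w,K,t)$ with $w\le2L$ such that $F$ has an independent set of size $K$ if and only if one of them is a yes-instance.*

*Proof.* The symmetric matrix $B:=A-\lambda I=\theta J-M$ has rank at most $r+1$. A vector in its column space is determined by its entries on a row basis. Hence, we can list all integer vectors $z$ in the column space with entries in $[-L,L]$ within the stated time.

For each $z$, find a rational vector $y$ with $By=z$ and $\mathbf 1^{\mathsf T}y=K$. If there is none, discard $z$. Otherwise, list the instance with

$$
w(u):=L-z_u,\qquad t:=\lceil t_0\rceil,\qquad\text{where } t_0:=LK+\tfrac12(\lambda K-y^{\mathsf T}z).
$$

Let $X$ be any set of $K$ vertices, and let $x$ be its characteristic vector. Since $\mathbf 1^{\mathsf T}(x-y)=0$,

$$
-(x-y)^{\mathsf T}M(x-y)=(x-y)^{\mathsf T}B(x-y)=2e_\Gamma(X)-\lambda K-2z^{\mathsf T}x+y^{\mathsf T}z .
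$$

Therefore, the value of $X$ in the listed instance is

$$
e_\Gamma(X)-e_F(X)+w(X)=t_0-\tfrac12(x-y)^{\mathsf T}M(x-y)-e_F(X). \tag{3}
$$

If this value is at least $t$, then $e_F(X)=0$, because $M$ is positive semidefinite.

Conversely, let $X$ be independent in $F$. The vector $z:=Bx$ is considered, and it is not discarded because $x$ solves the linear system. For the solution $y$ that was computed, $B(x-y)=0$, so the quadratic term in (3) vanishes. The value of $X$ is thus $t_0$. In particular, $t_0$ is an integer and equals $t$. □

We need a graph in which both the degree and the rank are much smaller than the number of vertices.

**Lemma 9.** *For every odd prime $q$, we can construct in $q^{O(1)}$ time a graph $\Gamma_q$ on $\mathbb F_q^6$, with adjacency matrix $A$, that has the following properties.*

*(i) Its degrees are at most $q^5$.*

*(ii) The matrix $(q^2-1)I+J/q-A$ is positive semidefinite of rank at most $q^5$.*

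*(iii) Two distinct points are adjacent whenever they differ in at most one odd-numbered and at most one even-numbered coordinate.*

The graph is the elliptic affine polar graph in suitable coordinates; see Appendix B. Properties (i) and (ii) are inherited by induced subgraphs.

### 5.2. Embedding a Formula

To exploit Lemma 9(iii), we move the bits of an assignment along one coordinate at a time. We use the following standard routing lemma, which is proved in Appendix C.

**Lemma 10.** *Suppose that each token in a finite set has a start and a target in $[s]^6$. Suppose also that every point is the start of at most $b$ tokens and the target of at most $b$ tokens. In polynomial time, we can route all tokens in 11 steps such that no point ever holds more than $b$ tokens and step $\tau$ changes only coordinate $j_\tau$, where*

$$
(j_1,\dots,j_{11})=(1,2,3,4,5,6,5,4,3,2,1).
$$

*Proof of Theorem 5.* Replace each variable that has several occurrences by one copy per occurrence, and link the copies by a cycle of implications. Now there are at most $4m$ clauses and at most $3m$ variables. Each clause has at most three literals, and each variable occurs at most three times. We call the occurrences *tokens*.

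Let $s$ be the least integer such that $b:=\lfloor(\log_2s)/12\rfloor$ satisfies $\lfloor b/3\rfloor s^6\ge4m$. Then $s^6=\Theta(m/\log m)$. Place the clauses and the variables on $[s]^6$, with at most $\lfloor b/3\rfloor$ of each kind per point. By Lemma 10, route each token from the point of its clause to the point of its variable.

*The conflict graph.* A *cell* is a pair $(\tau,a)$ with $\tau\in\{0,\dots,11\}$ and $a\in[s]^6$. There are $K:=12s^6$ cells. A *state* of $(\tau,a)$ assigns truth values to the tokens that are at $a$ after $\tau$ steps, subject to two conditions:

- if $\tau=0$, then the values satisfy the clauses placed at $a$, and
- if $\tau=11$, then tokens of the same variable receive the same value.

Each cell has at most $2^b$ states, which we number. The vertices of the graph $F$ are the states of all cells. Distinct states of the same cell are adjacent. States of cells $(\tau-1,a)$ and $(\tau,a')$ are adjacent if they give different values to a common token.

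An independent set of size $K$ picks one state per cell such that each token keeps its value along its route. Hence, such a set exists if and only if the formula is satisfiable.

*The embedding.* Let $q_0:=s(12\cdot2^b+1)$, and choose a prime $q$ with $q_0\le q\le2q_0$. Identify

$$
[s]\times\bigl(\{*\}\cup(\{0,\dots,11\}\times[2^b])\bigr)
$$

with a subset of $\mathbb F_q$, and put $j_0:=1$. Map the $i$th state of $(\tau,a)$ to the point of $\mathbb F_q^6$ whose $j$th coordinate is $(a_j,(\tau,i))$ for $j=j_\tau$ and $(a_j,*)$ for all other $j$. This map is injective.

The images of two states of one cell differ only in coordinate $j_\tau$. If the cells $(\tau-1,a)$ and $(\tau,a')$ share a token, then $a$ and $a'$ agree outside coordinate $j_\tau$. The images of their states therefore agree outside the coordinates $j_{\tau-1}$ and $j_\tau$. These two indices are equal or have different parity. By Lemma 9(iii), $F$ is a spanning subgraph of the subgraph $\Gamma$ of $\Gamma_q$ induced by the image.

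*The instances.* Apply Lemma 8 with $L=r=q^5$ and $\lambda=q^2-1$. Since $2^b\le s^{1/12}$, we have $q=O(s^{13/12})$. Thus, both $q^5\log q$ and $2^bq^5$ are $O(s^{11/2})=O(K^{11/12})$. The list is computed in $2^{O(K^{11/12})}$ time, and each of its instances has $p=K$ and satisfies

$$
\deg(u)+w(u)\le3q^5,\qquad w(V(\Gamma))\le K2^b\cdot2q^5=O(K^{23/12}).
$$

For large $m$, the instances are $(K,\mu/9)$-light. Lemma 7(i) turns them into instances of $\mu$-Clique with maximum degree at most $K/f+\mu K/9+3$. By (1), this is at most $2K/f$ for large $m$, which proves (i).

For (ii), apply Lemma 6 with a $6q^5$-regular graph $H$ on $K$ vertices. This gives $k=2K$ and maximum degree $O(K^{11/12})$. □

## 6. Outlook

The main open task is to determine $\beta$. By Corollary 1, any improvement for one density carries over to all others. Can Theorem 5 start from Clique in arbitrary graphs instead of 3-SAT? Our embedding needs the structure provided by routing. It would also be interesting to know whether $g(\mu)$ plays the same role for the $h$-index as $f(\mu)$ does for the maximum degree. Finally, Theorem 5(ii) has $\Delta=O(k^{11/12})$. Can a solution vertex still carry $\Omega(\log\Delta)$ bits when $\Delta$ is an arbitrarily small power of $k$, or a large constant?

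## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[2] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[3] B. Bollobás. *The Art of Mathematics*. Cambridge University Press, 2006.

[4] É. Bonnet, B. Escoffier, V. T. Paschos, and É. Tourniaire. Multi-parameter analysis for local graph partitioning problems: Using greediness for parameterization. *Algorithmica*, 71(3):566–580, 2015.

[5] A. E. Brouwer and H. Van Maldeghem. *Strongly Regular Graphs*. Cambridge University Press, 2022.

[6] L. Cai, S. M. Chan, and S. O. Chan. Random separation: A new method for solving fixed-cardinality optimization problems. In *Proc. IWPEC '06*, pages 239–250, 2006.

[7] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

[8] U. Feige and M. Seltser. On the densest $k$-subgraph problem. Technical report, Weizmann Institute, 1997.

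[9] S. Guha and S. Khuller. Approximation algorithms for connected dominating sets. *Algorithmica*, 20(4):374–387, 1998.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[11] K. Ireland and M. Rosen. *A Classical Introduction to Modern Number Theory*. Springer, 2nd edition, 1990.

[12] C. Komusiewicz and M. Sorge. An algorithmic framework for fixed-cardinality optimization in sparse graphs applied to dense subgraph problems. *Discrete Applied Mathematics*, 193:145–161, 2015.

[13] S. Kumabe. Single-exponential FPT algorithms for Minimum Bisection and Matching Cut via a new unbreakable decomposition. arXiv:2611.05982, 2026.

[14] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.

[15] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proc. FOCS '95*, pages 182–191, 1995.

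[16] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

[17] J. Pattillo, A. Veremyev, S. Butenko, and V. Boginski. On the maximum quasi-clique problem. *Discrete Applied Mathematics*, 161(1–2):244–257, 2013.

[18] H. Shachnai and M. Zehavi. Parameterized algorithms for graph partitioning problems. In *Proc. WG '14*, pages 384–395, 2014.

[19] H. Xia, S. Liu, and Z. Gu. Maximum edge-based quasi-clique: Novel iterative frameworks. arXiv:2601.14619, 2026.

## Appendix A. A Lower Bound on the Number of Connected μ-Cliques

We prove the second part of Theorem 1. Let $c:=\lceil\sigma\Delta\rceil$, $k_0:=\lfloor(\sigma+f)(\Delta-2)\rfloor$, and $p:=k_0-c$. By (1), we have $f\Delta-4/\mu\le p\le\Delta/\mu$. If $p\le0$, then the claimed bound is at most one, and a complete graph on $\Delta+1$ vertices suffices. Assume $p\ge1$.

Let $H$ be the graph on $\mathbb Z_c$ in which each vertex is adjacent to the $\lfloor(\Delta-1)/2\rfloor$ nearest vertices on either side. It is connected and regular of degree $\Delta-2$ or $\Delta-1$. Obtain $G$ by joining one vertex $v$ of $H$ to the root of a complete $(\Delta-1)$-ary tree of depth $\lceil\Delta/\mu\rceil+1$. Then $G$ has maximum degree $\Delta$. By (1),

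$$
\mu k_0^2\le\sigma(\Delta-2)^2\le c(\Delta-2)\le2|E(H)|.
$$

Hence, the maximum order $k^*$ of a $\mu$-clique in $G$ is at least $k_0$.

The cycle space of $G$ has dimension $|E(H)|-c+1$. Every set of $k^*$ vertices therefore spans at most $|E(H)|+k^*-c$ edges. Equality holds for $V(H)$ together with any downward path of $k^*-c$ vertices that starts at the root of the tree. All these sets thus induce connected $\mu$-cliques of maximum order that contain $v$. Their number is at least

$$
(\Delta-1)^{p-1}\ge2^{-p}\Delta^{p-1}\ge2^{-\Delta/\mu}\Delta^{f\Delta-5/\mu}\ge2^{-6\Delta/\mu}\Delta^{f\Delta}. \qquad\square
$$

## Appendix B. The Spectrum of the Affine Polar Graph

*Proof of Lemma 9.* Let $\nu\in\mathbb F_q$ be a non-square. The quadratic form $R(a,b,c):=ab+bc+ca$ is nondegenerate because $q$ is odd. Put

$$
Q(x):=R(x_1,x_3,x_5)-\nu R(x_2,x_4,x_6),
$$

and join distinct points $x,y$ if $Q(x-y)=0$. Property (iii) holds because $R$ vanishes on vectors with at most one nonzero entry.

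Let $\psi(a):=\mathrm e^{2\pi\mathrm ia/q}$ and $\langle x,y\rangle:=Q(x+y)-Q(x)-Q(y)$. For $t\ne0$, the Gauss sum $\mathcal G(t):=\sum_a\psi(ta^2)$ satisfies $|\mathcal G(t)|^2=q$ and $\mathcal G(\nu t)=-\mathcal G(t)$ [11]. Hence, $\mathcal G(t)\mathcal G(-\nu t)=-q$. Diagonalizing $R$, we get $\sum_x\psi(tQ(x))=(-q)^3$. Completing the square yields

$$
\sum_x\psi\bigl(tQ(x)+\langle\xi,x\rangle\bigr)=-q^3\,\psi(-Q(\xi)/t)\qquad(t\ne0).
$$

The characters $x\mapsto\psi(\langle\xi,x\rangle)$, for $\xi\in\mathbb F_q^6$, form an eigenbasis of both $A$ and $J$. Write $[\cdot]$ for the indicator of a condition. The eigenvalue of $A+I$ at $\xi$ is

$$
\sum_{x:\,Q(x)=0}\psi(\langle\xi,x\rangle)=\frac1q\sum_{t\in\mathbb F_q}\sum_x\psi\bigl(tQ(x)+\langle\xi,x\rangle\bigr)=q^5[\xi=0]+q^2-q^3[Q(\xi)=0].
$$

Taking $\xi=0$ shows that $Q$ has $q^5-q^3+q^2\le q^5$ zeros, which proves (i). The eigenvalue of $J/q$ at $\xi$ is $q^5[\xi=0]$. Thus, the matrix in (ii) has eigenvalue $q^3[Q(\xi)=0]$ at $\xi$. It is positive semidefinite, and its rank is the number of zeros of $Q$. □

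## Appendix C. Routing Along Coordinates

*Proof of Lemma 10.* We use Kőnig's theorem: the edges of a bipartite multigraph of maximum degree $b$ can be partitioned into $b$ matchings, and such a partition can be found in polynomial time. Apply it to the multigraph that joins the start of each token to its target. Extend each matching to a permutation of $[s]^6$.

It now suffices to write any permutation $\pi$ of $[s]^d$ as a product of $2d-1$ permutations that change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively. Then each point holds at most one token of each matching at any time.

We use induction on $d$; the case $d=1$ is trivial. Write points as $(a,r)$ with $a\in[s]$ and $r\in[s]^{d-1}$. Form a bipartite multigraph on two copies of $[s]^{d-1}$ that has an edge from $r$ to $r'$ for each point $(a,r)$ with $\pi(a,r)=(a',r')$. This multigraph is $s$-regular, so it splits into $s$ perfect matchings. Move a point whose edge lies in the $i$th matching along

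$$
(a,r)\to(i,r)\to(i,r')\to(a',r').
$$

The first and the last move are permutations that change only coordinate 1. The middle move permutes each slice $\{i\}\times[s]^{d-1}$, and we apply the induction hypothesis to all slices simultaneously. □
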